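\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CRPS}{\mathrm{CRPS}}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Distributional regression and the distance to the ideal forecast: minimax estimation of the excess CRPS}
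\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probabilistic forecasts are routinely ranked by their Continuous Ranked Probability Score (CRPS). A ranking does not say how much a forecast can still be improved, because the score of the ideal forecast is unknown. Minimax theory bounds this gap in the worst case. We determine how accurately it can be measured from $n$ observations. The conditional distribution has H\"older smoothness $h>0$ in $d$ covariates, whose distribution on the unit cube is arbitrary and unknown. For an excess CRPS of size at most $t$, the minimax error is of order $\min\{t,\sqrt{t/n}+r_n\}$, where $r_n=n^{-4h/(4h+d)}$ if $d\leq 4h$ and $r_n=(n\log n)^{-2h/d}$ if $d>4h$. In the second case, the error is smaller than the worst-case excess CRPS of any forecast learned from $n$ observations, even noiseless ones. We also obtain the exact minimax rates for the Bayes CRPS, for the residual variance in distribution-free regression and for the Azadkia--Chatterjee dependence coefficient.
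\end{abstract}

\end{frontmatter}

\section{Introduction}

Statistical postprocessing turns the output of a weather model into a predictive distribution. Competing methods are usually compared through the Continuous Ranked Probability Score (CRPS) of \citet{Matheson_1976}, a strictly proper scoring rule \citep{Gneiting_2007}. When new methods stop lowering the score, there are two possible explanations. Either the covariates contain no further information, or the methods fail to extract it. Telling these apart requires the \emph{excess CRPS}: the expected score of the forecast minus that of the true conditional distribution.

\citet{Pic_2023} proved that, over classes of conditional distributions that are $h$-H\"older in $d$ covariates, $h\leq1$, the minimax excess CRPS is of order $n^{-2h/(2h+d)}$. Their theorem assumes nothing about the distribution of the covariates apart from bounded support. Later work covers Wasserstein distances \citep{Dombry_2023}, model selection \citep{Dombry_2024}, neural networks \citep{Chai_2026} and multivariate scores \citep{Kunkel_2026}. These results bound the excess risk a priori. They do not reveal its value for the forecast and the data at hand. Decompositions of the mean score \citep{Hersbach_2000,Arnold_2024} measure what recalibration would gain, which is only part of the gap. The best achievable CRPS has been proposed as a benchmark \citep{Dumbre_2026}, but we know of no minimax theory for its estimation.

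The counterpart in point regression is the estimation of the residual variance $\bbE[\Var(Y|X)]$ \citep{Devroye_2003,Devroye_2018}. When the covariates have a known or sufficiently smooth density, bounded above and below, its optimal rate is $n^{-1/2}+n^{-4h/(4h+d)}$ \citep{Robins_2008,Robins_2009}, as for other quadratic functionals \citep{Bickel_1988}. Without smoothness of the density, the benchmark is $n^{-1/2}+n^{-2h/d}$. It is reached by nearest neighbor statistics for $h\leq1$ \citep{Liitiainen_2010} and, under conditions on the design and up to logarithms, by double cross-fitting \citep{Newey_2018,McClean_2024}. The term $n^{-2h/d}$ is the squared variation of the regression function between neighboring observations, so it looks like a natural limit. As far as we know, the optimal rate under an arbitrary design had not been determined, even for a binary response with a Lipschitz regression function.

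We determine this rate for every $h>0$ and every $d$, for distributional as well as point regression. For $d>4h$ it is $(n\log n)^{-2h/d}$. Thus the nearest neighbor benchmark can be beaten, while the rate for a known regular design is out of reach by a power of $n$. For $d\leq4h$, the classical rates hold without any condition on the design.

The replacement of $n$ by $n\log n$ is known for functionals of discrete distributions \citep{Valiant_2011,Jiao_2015,Wu_2019}, and we borrow from this literature the use of Chebyshev polynomials and moment matching. The closest lower bound is that of \citet{Zeng_2024} for treatment effects with discrete covariates. \citet{Kong_2018} use polynomial approximation to estimate the residual variance of linear models. The main new ingredient here is a regression estimator whose \emph{bias} is that of a grid with $n\log n$ cells, whatever the design, although most of these cells contain no observation.

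Section~\ref{sec:prelim} sets up the problem and constructs the estimators. Section~\ref{sec:main} states the minimax theorem, then the upper and lower bounds behind it and their consequences. Section~\ref{sec:conclusion} discusses its scope. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributional regression and the excess CRPS}

We observe independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^d\times\bbR$ with distribution $P$. Let $P_X$ be the distribution of $X$ and $F^\ast_x$ the distribution function of $Y$ given $X=x$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H=L^2(\bbR)$. For maps $v,w:[0,1]^d\to H$, we set $\langle v,w\rangle_P=\int\langle v(x),w(x)\rangle P_X(\rmd x)$ and denote the associated norm by $\|v\|_P$. The Euclidean and $\ell^1$ norms of a vector are $|\cdot|$ and $|\cdot|_1$.

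Each observation defines a step function $Z_i=\one_{\{Y_i\leq\,\cdot\,\}}$ and a noise $\varepsilon_i=Z_i-F^\ast_{X_i}$, with
\[
\bbE[\varepsilon_i\mid X_i]=0,\qquad \bbE\big[\|\varepsilon_i\|^2\mid X_i=x\big]=\int_\bbR F^\ast_x(z)(1-F^\ast_x(z))\,\rmd z .
\]
A forecast is a measurable map $G:x\mapsto G_x$ into distribution functions. Its score is $\CRPS(G_{X_i},Y_i)=\|Z_i-G_{X_i}\|^2$ and its risk $R_P(G)$ is the expected score. The quantity to be estimated is
\begin{equation}\label{eq:excess}
\cE_P(G)=R_P(G)-R_P(F^\ast)=\|G-F^\ast\|_P^2 .
\end{equation}
No smoothness is required of $G$. It may be a raw ensemble, or a forest or network trained on independent data, in which case we condition on these data.

\subsection{Estimation from two independent predictors}

We split the sample into five equal parts. Since this only affects constants, we denote the size of each part by $n$ in the construction and in the upper bounds. Two parts are used to build a predictor $\hat F$, and two others to build an independent copy $\hat F'$. These predictors are affine combinations of the $Z_i$ and need not be distribution functions. On the fifth part, we compute
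\begin{equation}\label{eq:estimator}
\hat R_n=\frac1n\sum_{i=1}^n\langle Z_i-\hat F_{X_i},Z_i-\hat F'_{X_i}\rangle,\qquad
\hat\cE_n=\Big[\frac1n\sum_{i=1}^n\CRPS(G_{X_i},Y_i)-\hat R_n\Big]_0^n,
\end{equation}
where $[\,\cdot\,]_0^n$ denotes projection onto $[0,n]$. This is the double cross-fitting of \citet{Newey_2018}. The independent fluctuations of $\hat F$ and $\hat F'$ average out in $\hat R_n$, while their biases do not. We therefore look for predictors with very small bias, and accept a large variance.

\subsection{A multiscale local polynomial predictor}\label{sec:pilot}

Let $\ell=\lceil h\rceil-1$ and $q=\binom{\ell+d}{d}$, and fix a finest level $J$. For $0\leq j\leq J$, let $\cA_j$ be the partition of $[0,1]^d$ into $K_j=2^{jd}$ dyadic cubes of side $\delta_j=2^{-j}$. For $A\in\cA_j$ with center $x_A$, let $\psi_A(x)\in\bbR^q$ be the vector of monomials of degree at most $\ell$ in $(x-x_A)/\delta_j$. Its entries are bounded by $1$ on $A$.

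Consider the first part of the sample. Among the sets of covariate values in $A$ whose vectors $\psi_A$ form a basis of $\mathrm{span}\{\psi_A(X_i):X_i\in A\}$, choose one that spans a parallelepiped of maximal volume. Ties are broken by the lexicographic order on the sorted covariate values. Let $I_A$ be the corresponding set of at most $q$ indices, with the smallest index used for a repeated value. A point $x\in A$ is \emph{covered} in $A$ if
\begin{equation}\label{eq:covered}
\psi_A(x)=\sum_{i\in I_A}\alpha_i\psi_A(X_i)\quad\text{with all }|\alpha_i|\leq1 .
\end{equation}
By Cramer's rule and maximality, every $X_i\in A$ is covered in $A$. This is the barycentric spanner of \citet{Awerbuch_2008}. Let $U_A$ be the set of points of $A$ that are not covered in $A$.

Let $j(x)$ be the largest level at which $x$ is covered in its cube, with $j(x)=-1$ if there is none. It is convenient to add a level $\cA_{-1}$ made of a separate copy of $[0,1]^d$, with $I_A=\{1\}$ and $K_{-1}=\delta_{-1}=1$. The sets
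\[
S_A=\{x\in A:j(x)=j\},\qquad A\in\cA_j,\quad -1\leq j\leq J,
\]
then partition $[0,1]^d$. We define
\begin{equation}\label{eq:pilot}
\hat F^0_x=\sum_{i=1}^n\omega_i(x)Z_i,
\end{equation}
where, for $x\in S_A$ and $A\in\cA_j$, the weights vanish unless $X_i\in A$ and are given as follows:
\begin{itemize}
\item if $j=J$, $\omega(x)$ is the solution of $\sum_i\omega_i\psi_A(X_i)=\psi_A(x)$ with smallest Euclidean norm, which amounts to local least squares;
\item if $0\leq j<J$, $\omega(x)$ consists of the coefficients in \eqref{eq:covered};
\item if $j=-1$, all the weight is put on the first observation.
\end{itemize}
In all cases, $\sum_i\omega_i(x)=1$ and $|\omega(x)|^2\leq q$. For $h\leq1$, $\hat F^0$ is the partitioning estimate, where an empty cube borrows one observation from its smallest nonempty ancestor.

\subsection{Bias correction with Chebyshev steps}\label{sec:boost}

Taking more than $n$ cubes does not help \eqref{eq:pilot}, because most points then fall back to a coarser level. We remove the resulting bias with the second part of the sample. Let $(\varphi_\alpha)$ be the list of the following real functions of $x$:
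\begin{itemize}
\item the $q$ entries of $(K_k/K_J)^{1/4}\,\psi_A(x)\one_{\{x\in A,\ j(x)<k\}}$, for $A\in\cA_k$ and $0\leq k\leq J$;
\item $\omega_i(x)\one_{\{x\in S_A\}}$, for $i\in I_A$, $A\in\cA_j$ and $-1\leq j<J$.
\end{itemize}
Define the kernel
\begin{equation}\label{eq:kernel}
\kappa(x,y)=\frac1\Lambda\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(y),\qquad \Lambda=5q2^d\pi_n,\qquad \pi_n=2(q+4)\frac{\log n}{n}.
\end{equation}
Take $L$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_L$ of size $m=\lfloor n/L\rfloor$ in the second part of the sample. For $1\leq l\leq L$, set
\begin{equation}\label{eq:boost}
\hat F^l_x=\hat F^{l-1}_x+\frac{\gamma_l}{m}\sum_{i\in\mathcal B_l}\kappa(x,X_i)\big(Z_i-\hat F^{l-1}_{X_i}\big),\qquad \gamma_l=\sin^{-2}\Big(\frac{l\pi}{2L+1}\Big).
\end{equation}
This is $L^2$-boosting \citep{Buhlmann_2003} on fresh data, with Chebyshev step sizes as in iterative linear solvers \citep{Young_1953}.

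\section{Main results}\label{sec:main}

\subsection{Optimal minimax rate of convergence}

\begin{definition}\label{def:class}
For $h,C,M>0$, the class $\cD^{(h,C,M)}$ consists of the distributions $P$ such that:
\begin{enumerate}
\item[i)] $X\in[0,1]^d$ almost surely;
\item[ii)] $\int_\bbR F^\ast_x(z)(1-F^\ast_x(z))\,\rmd z\leq M$ for every $x\in[0,1]^d$;
\item[iii)] the map $x\mapsto F^\ast_x-F^\ast_0\in H$ is $\ell$ times continuously differentiable, its partial derivatives of orders $1,\dots,\ell$ have norm at most $C$, and those of order $\ell$ are $(h-\ell)$-H\"older with constant $C$.
\end{enumerate}
\end{definition}

For $h\leq1$, condition $iii)$ reads $\|F^\ast_x-F^\ast_{x'}\|\leq C|x-x'|^h$, and this is exactly the class of \citet{Pic_2023}. Good forecasts have a small excess risk, so we keep track of its size.

\begin{definition}
Fix $B>0$. For a forecast $G$ and $t>0$, let $\cD(G,t)$ be the set of $P\in\cD^{(h,C,M)}$ with $\sup_x\|G_x-F^\ast_x\|^2\leq B$ and $\cE_P(G)\leq t$. The minimax error is
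\[
\cR_n(G,t)=\inf_{\hat\cE}\ \sup_{P\in\cD(G,t)}\bbE\big|\hat\cE-\cE_P(G)\big|,
\]
where the infimum runs over all estimators based on $n$ observations.
\end{definition}

The bound $B$ holds, for instance, when outcomes and forecasts are supported in an interval of length $B$. Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(d,h,C,M,B)$, and $n$ is larger than such a constant.

\begin{theorem}\label{th:main}
Let $h>0$, $d\geq1$ and
\[
r_n=\begin{cases} n^{-\frac{4h}{4h+d}}&\text{if }d\leq4h,\\[2pt] (n\log n)^{-\frac{2h}{d}}&\text{if }d>4h.\end{cases}
\]
Then, uniformly in $t\in(0,1]$,
\[
\sup_G\ \cR_n(G,t)\asymp\min\Big\{t,\ \sqrt{t/n}+r_n\Big\}.
\]
\end{theorem}

In every dimension, $r_n$ is smaller than the learning rate $n^{-2h/(2h+d)}$ by a power of $n$. An excess risk of the size of the learning rate can thus be estimated with vanishing relative error. For $d>4h$, measuring the excess CRPS to accuracy $\epsilon$ takes of order $\epsilon^{-d/(2h)}/\log(1/\epsilon)$ observations. Building a forecast with excess CRPS $\epsilon$ takes at least of order $\epsilon^{-d/(2h)}$ observations, even if each of them reveals $F^\ast_{X_i}$ exactly (see Remark~\ref{rk:noiseless} in the Appendix).

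\begin{remark}
Neither $R_P(G)$ nor $R_P(F^\ast)$ can be estimated uniformly on these classes. Indeed, let $G$ be the point mass at $0$, and let $Y$ be independent of $X$, equal to $M/p$ with probability $p$ and to $0$ otherwise. As $p\to0$, both risks tend to $M$, while the sample becomes indistinguishable from that of $Y\equiv0$. Their difference is estimable because the heavy-tailed terms $\|\varepsilon_i\|^2$ cancel in \eqref{eq:estimator}.
\end{remark}

The estimator $0$ has error at most $t$. The rest of Theorem~\ref{th:main} follows from three results:
\begin{enumerate}
\item for $d\leq4h$, the predictor \eqref{eq:pilot} gives the upper bound (Section~\ref{sec:up1});
\item for $d>4h$, the corrected predictor \eqref{eq:boost} gives the upper bound (Section~\ref{sec:up2});
\item the lower bound holds already for a forecast that ignores the covariates (Section~\ref{sec:low}).
\end{enumerate}

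\subsection{Upper bound for the local polynomial predictor}\label{sec:up1}

\begin{proposition}\label{pp:low-dim}
Let $d\leq4h$, let $J$ be the smallest level with $K_J\geq n^{2d/(4h+d)}$, and use $\hat F=\hat F^0$ in \eqref{eq:estimator}. For every forecast $G$ and every $P\in\cD(G,B)$,
\begin{equation}\label{eq:upper}
\bbE\big|\hat\cE_n-\cE_P(G)\big|\lesssim\sqrt{\cE_P(G)/n}+r_n .
\end{equation}
\end{proposition}

The design may have atoms or lie on an algebraic surface, so the local least squares problems may be singular. The proof rests on the fact that each cube leaves an expected mass of at most $q/n$ uncovered.

\subsection{Upper bound for the bias-corrected predictor}\label{sec:up2}

\begin{proposition}\label{pp:high-dim}
Let $d>4h$, let $J$ be the smallest level with $K_J\geq n\log n$, and let
\[
L=\Big\lfloor\frac1{10}\Big(\frac12-\frac{2h}d\Big)\log n\Big\rfloor .
\]
With $\hat F=\hat F^L$ in \eqref{eq:estimator}, the bound \eqref{eq:upper} holds for every forecast $G$ and every $P\in\cD(G,B)$.
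\end{proposition}

The factor $n\log n$ arises as follows. The bias caused by falling back to coarser levels is a combination of the functions $\varphi_\alpha$, each supported on a set of mass at most of order $\log n/n$. The Chebyshev steps resolve masses that are $L^2$ times smaller. They inflate the variance by a factor exponential in $L$, which is affordable as long as $L$ is a small multiple of $\log n$.

Neither estimator uses $C$, $M$, $B$, $t$ or $P_X$. Markov's inequality, the bound $\sqrt{\cE/n}\leq u\cE+1/(4un)$ for $u>0$, and $1/n\lesssim r_n$ give the following consequence.

\begin{corollary}
For every $\alpha\in(0,1)$, there is a constant $c_\alpha$ depending only on $(\alpha,d,h,C,M,B)$ such that, for all $G$ and $P\in\cD(G,B)$,
\[
\bbP\Big(\tfrac12\hat\cE_n-c_\alpha r_n\leq\cE_P(G)\leq2\hat\cE_n+c_\alpha r_n\Big)\geq1-\alpha .
\]
\end{corollary}

\begin{remark}\label{rk:hilbert}
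The proofs use only that the $Z_i$ lie in a translate of a separable Hilbert space, with conditional variance at most $M$ and a conditional mean satisfying $iii)$. Both propositions therefore hold for the squared error, the weighted CRPS and the energy score in any dimension, when $ii)$ and $iii)$ are stated in the corresponding Hilbert norm.
\end{remark}

\subsection{Lower minimax rate of convergence}\label{sec:low}

\begin{proposition}\label{pp:lower}
Let $G$ be a forecast that does not depend on $x$, with $0<\int G(1-G)\,\rmd z<M$. There are $c>0$ and $n_0$, depending only on $G$ and $(d,h,C,M,B)$, such that
\[
\cR_n(G,t)\geq c\min\Big\{t,\ \sqrt{t/n}+r_n\Big\}\qquad\text{for all }n\geq n_0,\ t\in(0,1].
\]
\end{proposition}

The uniform design, which suffices for the learning problem, cannot give this bound when $d>4h$. We use about $n\log n$ cubes with random masses and let the forecast be wrong on some of them. A cube is informative about this error only if it contains at least two observations. The data therefore see the moments of order two and higher of the masses of the affected cubes, whereas the excess risk depends on the first moment.

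\subsection{Bayes risk, residual variance and dependence}

For a continuously distributed $Y$, the dependence coefficient of \citet{Azadkia_2021} is
\[
\xi(P)=1-6\int\bbE\big[F^\ast_X(z)(1-F^\ast_X(z))\big]P_Y(\rmd z).
\]
It is the CRPS skill score of the ideal forecast on the rank scale. Their nearest neighbor estimator is shown to converge at rate $n^{-1/d}$, up to logarithms, under Lipschitz conditions and for $d\geq2$.

\begin{corollary}\label{cor:other}
In each of the following problems, $P_X$ is an arbitrary distribution on $[0,1]^d$, and the minimax mean absolute error is of exact order
\[
n^{-1/2}+(n\log n)^{-2h/d}.
\]
\begin{enumerate}
\item[a)] Estimating $R_P(F^\ast)$, over $P\in\cD^{(h,C,M)}$ with $\Var(Y)$ bounded by a fixed positive constant.
\item[b)] Estimating $\bbE[\Var(Y|X)]$, when $|Y|\leq1$ and the real function $x\mapsto\bbE[Y|X=x]$ satisfies $iii)$.
\item[c)] Estimating $\xi(P)$, when $Y$ is continuously distributed and the real function $x\mapsto F^\ast_x(z)$ satisfies $iii)$ for every $z$.
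\end{enumerate}
\end{corollary}

\section{Conclusion and Discussion}\label{sec:conclusion}

On the classes for which the minimax learning rate is known, the distance from a forecast to the ideal one can be measured at a strictly faster rate, and Theorem~\ref{th:main} gives that rate. A forecaster can thus establish that the covariates hold unused information, or that little remains, with far fewer data than are needed to exploit it. The two problems also differ in the role of the design. An arbitrary unknown design leaves the learning rate unchanged, but costs a power of $n$ in evaluation when $d>4h$.

The result has limits. The constants in \eqref{eq:kernel} and in the choice of $L$ were chosen for the proof, and we make no claim that the logarithmic gain is visible at practical sample sizes. The designs in the lower bound have densities, but these are not bounded above and below uniformly in $n$. The model with such bounds is a different problem, as is that of a constant conditional variance \citep{Shen_2020}, and neither is treated here.

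It would be useful to extend the analysis to serially dependent observations, and to scores such as the logarithmic score, whose divergence is not a squared Hilbert norm.

\appendix

\section{Proof of Proposition~\ref{pp:low-dim}}

The three lemmas of this section hold for all $h$ and $d$ and are also used for Proposition~\ref{pp:high-dim}. Both choices of $J$ satisfy $K_J\leq n^2$. The first lemma concerns only the covariates of the first part of the sample.

\begin{lemma}\label{lem:design}
Let $V_A=\int_{S_A}|\omega|^2\,\rmd P_X$.
\begin{enumerate}
\item[a)] $\bbE[V_A]\lesssim1/n$ for every cube $A$, and $\bbE[P_X(S_A)]\lesssim1/n$ for every cube of level $j<J$.
\item[b)] $\bbE\int_{S_A}|\omega|_1^2\,\rmd P_X\lesssim P_X(A)$ for $A\in\cA_J$.
\item[c)] The event $\Omega$ on which $P_X(U_A)\leq\pi_n$ for all cubes of levels $0,\dots,J$ satisfies $\bbP(\Omega^c)\lesssim n^{-2}$. On $\Omega$, $P_X(S_A)\leq2^d\pi_n$ for every cube of level $j<J$.
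\end{enumerate}
\end{lemma}

\begin{proof}
Add an independent point $X_{n+1}\sim P_X$, and select the basis in a cube $A$ of level $j\geq0$ from all $n+1$ points. Suppose that every selected value occurs among $X_1,\dots,X_n$. Then this is also the basis selected from the first $n$ points, so $X_{n+1}\notin U_A$. Hence $X_{n+1}\in U_A$ implies that the value $X_{n+1}$ is selected and occurs only once. At most $q$ indices have this property, and exchangeability gives
\[
\bbE[P_X(U_A)]\leq q/(n+1).
\]
If $A$ has level $j<J$, then $S_A$ is contained in the union of the sets $U_{A'}$ over the at most $2^d$ children $A'$ of $A$. Since $|\omega|^2\leq q$, this proves $a)$ for these levels, as well as the last assertion of $c)$.

Now let $A\in\cA_J$. Consider the matrix with rows $\psi_A(X_i)^\top\one_{\{X_i\in A\}}$, $i\leq n+1$, and let $\tau_1,\dots,\tau_{n+1}$ be the diagonal entries of the orthogonal projector onto its column space. They are nonnegative and sum to at most $q$. Let $N$ be the number of these points in $A$. By exchangeability,
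\[
\bbE[\tau_{n+1}]\leq\frac q{n+1},\qquad\bbE[N\tau_{n+1}]\leq\frac{q\,\bbE[N]}{n+1}=qP_X(A).
\]
If $X_{n+1}\in S_A$, then $\psi_A(X_{n+1})$ lies in the span of the first $n$ rows. With $\omega=\omega(X_{n+1})$, the Sherman--Morrison formula on this span gives
\[
\tau_{n+1}=\frac{|\omega|^2}{1+|\omega|^2}\geq\frac{|\omega|^2}{1+q}.
\]
Together with $|\omega|_1^2\leq N|\omega|^2$, this proves $a)$ at level $J$, and $b)$.

For $c)$, we use the compression argument of \citet{Littlestone_1986}. Fix a cube $A$ and a deterministic set $I$ of at most $q$ indices. Let $U_A(I)$ be the set of $x\in A$ for which \eqref{eq:covered} fails with $I$ in place of $I_A$. This set depends only on $(X_i)_{i\in I}$. The probability that it has mass larger than $\pi_n$ and contains none of the other points is at most $e^{-\pi_n(n-q)}\leq n^{-q-4}$. The set $U_A=U_A(I_A)$ contains no sample point. A union bound over at most $(n+1)^q$ sets $I$ and $2n^2$ cubes concludes the proof.
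\end{proof}

We decompose the error of the predictor \eqref{eq:pilot} as $F^\ast-\hat F^0=b_0-\sum_{j=-1}^J\eta_j$, where
\[
b_0(x)=F^\ast_x-\sum_i\omega_i(x)F^\ast_{X_i},\qquad\eta_j(x)=\one_{\{j(x)=j\}}\sum_i\omega_i(x)\varepsilon_i .
\]
Let $p_A$ be the Taylor polynomial of $F^\ast$ of degree $\ell$ at $x_A$, with $p_A\equiv F^\ast_0$ at level $-1$. Condition $iii)$ gives $\|F^\ast_x-p_A(x)\|\lesssim\delta_j^h$ on $A\in\cA_j$. The weights reproduce $p_A$, so that, for $x\in S_A$,
\begin{equation}\label{eq:bias0}
b_0(x)=(F^\ast-p_A)(x)-\sum_i\omega_i(x)(F^\ast-p_A)(X_i),\qquad\|b_0(x)\|\lesssim\delta_j^h|\omega(x)|_1 .
\end{equation}
We write $\bbE_0$ for the expectation given the covariates of the first part of the sample.

\begin{lemma}\label{lem:pilot}
We have
\begin{equation}\label{eq:pilot-bias}
\bbE\|b_0\one_{\{j(\cdot)=J\}}\|_P^2\lesssim\delta_J^{2h},\qquad
\bbE\|b_0\|_P^2\lesssim\delta_J^{2h}+\frac1n\sum_{j<J}K_j\delta_j^{2h}.
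\end{equation}
Moreover, $\bbE_0\|\sum_j\eta_j(x)\|^2\leq Mq$ for all $x$. For every level $j$ and deterministic $v$,
\begin{gather}
\bbE_0\langle v,\eta_j\rangle_P^2\leq M\sum_{A\in\cA_j}V_A\int_A\|v\|^2\,\rmd P_X,\label{eq:weak0}\\
\bbE\langle v,\eta_j\rangle_P^2\lesssim\|v\|_P^2/n,\qquad\bbE\|\eta_j\|_P^2\lesssim K_j/n.\label{eq:weak}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eq:pilot-bias} follow from \eqref{eq:bias0} and Lemma~\ref{lem:design}, because $|\omega(x)|_1\leq q$ when $j(x)<J$. Under $\bbE_0$, the $\varepsilon_i$ are independent and centered, with $\bbE_0\|\varepsilon_i\|^2\leq M$. Hence $\bbE_0\|\sum_i\omega_i(x)\varepsilon_i\|^2\leq M|\omega(x)|^2$. This gives the pointwise bound and $\bbE_0\|\eta_j\|_P^2\leq M\sum_{A\in\cA_j}V_A$. Each observation belongs to one cube of level $j$, so
\[
\bbE_0\langle v,\eta_j\rangle_P^2\leq M\sum_{A\in\cA_j}\ \sum_{i:X_i\in A}\Big\|\int_{S_A}\omega_iv\,\rmd P_X\Big\|^2 .
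\]
The Cauchy--Schwarz inequality gives \eqref{eq:weak0}. Lemma~\ref{lem:design}$\,a)$ then gives \eqref{eq:weak}.
\end{proof}

Let $e=F^\ast-\hat F$ and $e'=F^\ast-\hat F'$. With sums over the fifth part of the sample,
\begin{equation}\label{eq:Delta}
\hat R_n=\frac1n\sum_i\|\varepsilon_i\|^2+\Delta,\qquad
\Delta=\frac1n\sum_i\Big(\langle\varepsilon_i,(e+e')(X_i)\rangle+\langle e(X_i),e'(X_i)\rangle\Big).
\end{equation}
Put $g=F^\ast-G$. Before projection, $\hat\cE_n$ equals
\begin{equation}\label{eq:main-term}
\frac1n\sum_i\Big(\|g(X_i)\|^2+2\langle g(X_i),\varepsilon_i\rangle\Big)-\Delta .
\end{equation}
The average has mean $\cE_P(G)$ and variance at most $(B+4M)\cE_P(G)/n$. The projection does not increase the error once $n\geq B$. It therefore remains to bound $\Delta$.

\begin{lemma}\label{lem:Delta}
Let $e=b+\zeta$ and $e'=b'+\zeta'$, where $(b,\zeta)$ and $(b',\zeta')$ are independent, identically distributed and independent of the fifth part of the sample. Suppose that, for every deterministic $v$,
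\[
\bbE\|b\|_P^2\leq r,\quad\bbE\|\zeta\|_P^2\leq s_2,\quad\sup_x\bbE\|\zeta(x)\|^2\leq s_\infty,\quad\bbE\langle v,\zeta\rangle_P^2\leq s_w\|v\|_P^2 .
\]
Then
\[
\bbE|\Delta|\lesssim r+\sqrt{s_wr}+\sqrt{\frac{(1+s_\infty)(r+s_2)}n}+\bbE|\langle\zeta,\zeta'\rangle_P| .
\]
\end{lemma}

\begin{proof}
Given $(e,e')$, the terms of $\Delta$ involving $\varepsilon_i$ are independent and centered. Their average has second moment at most $M\,\bbE\|e+e'\|_P^2/n\lesssim(r+s_2)/n$.

The remaining term splits into four averages. That of $\langle b,b'\rangle$ has absolute expectation at most $r$. Given the two pairs, that of $\langle b,\zeta'\rangle$ has mean $\langle b,\zeta'\rangle_P$, whose second moment is at most $s_wr$ by independence. Its conditional variance has expectation at most
\[
\frac1n\int\bbE\|b(x)\|^2\,\bbE\|\zeta'(x)\|^2\,P_X(\rmd x)\leq\frac{s_\infty r}n .
\]
The average of $\langle\zeta,b'\rangle$ is treated in the same way. Finally, that of $\langle\zeta,\zeta'\rangle$ has conditional mean $\langle\zeta,\zeta'\rangle_P$ and expected conditional variance at most $s_\infty s_2/n$.
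\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:low-dim}]
The choice of $J$ gives $\delta_J^{2h}\asymp\sqrt{K_J}/n\asymp r_n$. Since $d\leq4h$, we have $K_j\delta_j^{2h}\leq\sqrt{K_j}$. By Lemma~\ref{lem:pilot}, we may apply Lemma~\ref{lem:Delta} to $b=b_0$ and $\zeta=-\sum_j\eta_j$ with
\[
r\lesssim r_n,\qquad s_2\lesssim K_J/n,\qquad s_\infty\lesssim1,\qquad s_w\lesssim(\log n)^2/n\lesssim r_n .
\]
By independence and \eqref{eq:weak}, conditioning on the coarser of the two terms, $\bbE\langle\eta_j,\eta'_k\rangle_P^2\lesssim K_{\min(j,k)}/n^2$. Hence
\[
\bbE|\langle\zeta,\zeta'\rangle_P|\lesssim\frac1n\sum_{j=-1}^J(J-j+1)\sqrt{K_j}\lesssim\frac{\sqrt{K_J}}n .
\]
Thus $\bbE|\Delta|\lesssim r_n$, and \eqref{eq:main-term} yields the result.
\end{proof}

\section{Proof of Proposition~\ref{pp:high-dim}}

Let $S=\{x:j(x)<J\}$. The kernel $\kappa$ vanishes outside $S\times S$ and depends only on the covariates of the first part of the sample.

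A function $\varphi_\alpha$ of the first kind is supported in a set $U_A$. One of the second kind is supported in a set $S_A$ of level less than $J$. On $\Omega$, each support therefore has mass at most $2^d\pi_n$. Since $\sum_{k=0}^J(K_k/K_J)^{1/2}\leq4$, we also have $\sum_\alpha|\varphi_\alpha(x)|\sup|\varphi_\alpha|\leq5q$ for all $x$. Consequently, on $\Omega$,
\begin{equation}\label{eq:kappa}
\sup_x\int|\kappa(x,y)|\,P_X(\rmd y)\leq1,\qquad\sup_{x,y}|\kappa(x,y)|\leq\frac1{2^d\pi_n}\leq m .
\end{equation}

Define $Tv(x)=\int\kappa(x,y)v(y)P_X(\rmd y)$ on $L^2(P_X;H)$. For a family $\beta=(\beta_\alpha)$ in $H$, define $\Phi\beta=\sum_\alpha\varphi_\alpha\beta_\alpha$, so that $T=\Lambda^{-1}\Phi\Phi^\ast$. By \eqref{eq:kappa} and Schur's test, on $\Omega$ the operator $T$ is self-adjoint with spectrum in $[0,1]$.

The errors $e_l=F^\ast-\hat F^l$ satisfy
\begin{equation}\label{eq:recursion}
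e_l=(I-\gamma_lT)e_{l-1}-\gamma_l\chi_l,\qquad
\chi_l=\frac1m\sum_{i\in\mathcal B_l}\kappa(\cdot,X_i)\big(\varepsilon_i+e_{l-1}(X_i)\big)-Te_{l-1}.
\end{equation}
The term $\chi_l$ is centered given all the data used before step $l$. Therefore
\[
\bbE_0[e_L]=Q(T)b_0,\qquad Q(u)=\prod_{l=1}^L(1-\gamma_lu).
\]
The function $\sin((2L+1)\vartheta)/\sin\vartheta$ is a polynomial of degree $L$ in $\sin^2\vartheta$, with leading coefficient $(-4)^L$. Comparing roots and values at $0$ gives
\[
Q(\sin^2\vartheta)=\frac{\sin((2L+1)\vartheta)}{(2L+1)\sin\vartheta}.
\]
It follows that, for $u\in[0,1]$,
\begin{equation}\label{eq:cheb}
|Q(u)|\leq1,\qquad uQ(u)^2\leq\frac1{(2L+1)^2},\qquad\prod_{l=1}^L\gamma_l=\frac{4^L}{2L+1}.
\end{equation}

\begin{lemma}\label{lem:bias}
We have $\bbE\big[\one_\Omega\|Q(T)b_0\|_P^2\big]\lesssim r_n$.
\end{lemma}

\begin{proof}
Let $p_k$ be the piecewise polynomial equal to $p_A$ on each $A\in\cA_k$. For $x\in S_A$ with $j(x)<J$, Equation~\eqref{eq:bias0} can be written as
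\[
b_0(x)=(F^\ast-p_J)(x)+\sum_{k=0}^J\one_{\{j(x)<k\}}(p_k-p_{k-1})(x)-\sum_{i\in I_A}\omega_i(x)(F^\ast-p_A)(X_i).
\]
On a cube $A'\in\cA_k$, the polynomial $p_k-p_{k-1}$ has norm $\lesssim\delta_k^h$. So do its coefficients in the basis $\psi_{A'}$, by equivalence of norms on real polynomials of degree at most $\ell$, applied to its inner product with each unit vector of $H$. The two sums above are thus combinations of the two kinds of functions $\varphi_\alpha$. We obtain $b_0=\rho+\Phi\beta$, where
\[
\rho=b_0\one_{S^c}+(F^\ast-p_J)\one_S,\qquad\bbE\|\rho\|_P^2\lesssim\delta_J^{2h}
\]
by \eqref{eq:pilot-bias}, and
\[
\sum_\alpha\|\beta_\alpha\|^2\lesssim\sum_{k=-1}^JK_k\delta_k^{2h}\Big(\frac{K_J}{K_k}\Big)^{1/2}
=K_J^{1/2}\sum_{k=-1}^JK_k^{\frac12-\frac{2h}d}\lesssim K_J\delta_J^{2h}.
\]
The last step uses $d>4h$. On $\Omega$, \eqref{eq:cheb} gives $\|Q(T)\|_{\rm op}\leq1$ and
\[
\|Q(T)\Phi\|_{\rm op}^2=\Lambda\|Q(T)TQ(T)\|_{\rm op}\leq\frac\Lambda{(2L+1)^2}\lesssim\frac1{n\log n}.
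\]
Hence the expectation in the statement is $\lesssim\delta_J^{2h}\big(1+K_J/(n\log n)\big)\lesssim r_n$.
\end{proof}

Let $\zeta_l=(e_l-\bbE_0[e_l])\one_S$. The iteration does not modify the predictor outside $S$, so $e_l=\bbE_0[e_l]+\zeta_l-\eta_J$.

\begin{lemma}\label{lem:variance}
Let $W=12^L(\log n)^2$. On $\Omega$, for every deterministic $v$,
\[
\sup_x\bbE_0\|\zeta_L(x)\|^2\lesssim W^2,\qquad\bbE_0\langle v,\zeta_L\rangle_P^2\lesssim W^2\|v\|_P^2/n .
\]
\end{lemma}

\begin{proof}
Fix the covariates of the first part of the sample, with $\Omega$ satisfied, and set
\[
a_l=\sqrt M+\sup_{x\in S}\big(\bbE_0\|e_l(x)\|^2\big)^{1/2},\qquad
c_l=\sup_{\|v\|_P\leq1}\big(m\,\bbE_0\langle v,\zeta_l\rangle_P^2\big)^{1/2}.
\]
By \eqref{eq:bias0} and Lemma~\ref{lem:pilot}, $a_0\lesssim1$. We have $\zeta_0=-\sum_{j<J}\eta_j$, and $V_A\leq q2^d\pi_n$ at these levels. So \eqref{eq:weak0} gives $c_0\lesssim(J+1)\sqrt{m\pi_n}\lesssim(\log n)^{3/2}$.

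The block $\mathcal B_l$ is independent of $e_{l-1}$, and $\kappa(x,\cdot)$ vanishes outside $S$. Using \eqref{eq:kappa},
\[
\bbE_0\|\chi_l(x)\|^2\leq\frac1m\int\kappa(x,y)^2\big(M+\bbE_0\|e_{l-1}(y)\|^2\big)P_X(\rmd y)\leq a_{l-1}^2 .
\]
Minkowski's inequality and \eqref{eq:kappa} also give $\bbE_0\|Te_{l-1}(x)\|^2\leq a_{l-1}^2$. Since $\gamma_l\geq1$, Equation~\eqref{eq:recursion} implies $a_l\leq3\gamma_la_{l-1}$.

Next, $T\eta_J=0$, so $\zeta_l=(I-\gamma_lT)\zeta_{l-1}-\gamma_l\chi_l$. Given the earlier data, $\langle v,\chi_l\rangle_P$ is the centered average of the $m$ independent variables $\langle Tv(X_i),\varepsilon_i+e_{l-1}(X_i)\rangle$. As $Tv$ vanishes outside $S$,
\[
m\,\bbE_0\langle v,\chi_l\rangle_P^2\leq a_{l-1}^2\|Tv\|_P^2\leq a_{l-1}^2\|v\|_P^2 .
\]
The self-adjoint operator $I-\gamma_lT$ has norm at most $\gamma_l$. Hence $c_l\leq\gamma_l(c_{l-1}+a_{l-1})$.

Combining the two recursions with \eqref{eq:cheb} gives $\max(a_L,c_L)\leq12^L\max(a_0,c_0)\lesssim12^L(\log n)^{3/2}$. The result follows from $\bbE_0\|\zeta_L(x)\|^2\leq a_L^2$ and $m\gtrsim n/\log n$.
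\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:high-dim}]
Let $\Omega'$ be the counterpart of $\Omega$ for $\hat F'$. Outside $\Omega\cap\Omega'$, the error of $\hat\cE_n$ is at most $n$. By Lemma~\ref{lem:design}$\,c)$, this contributes $\lesssim1/n$ to its expectation.

On $\Omega\cap\Omega'$, the value of $\Delta$ is unchanged if $e$ and $e'$ are replaced by $e\one_\Omega$ and $e'\one_{\Omega'}$. We apply Lemma~\ref{lem:Delta} with $b=\one_\Omega Q(T)b_0$ and $\zeta=\one_\Omega(\zeta_L-\eta_J)$. By Lemmas~\ref{lem:pilot}, \ref{lem:bias} and \ref{lem:variance}, we may take
\[
r\lesssim r_n,\qquad s_2=s_\infty\lesssim W^2,\qquad s_w\lesssim W^2/n .
\]
By independence, $\bbE|\langle\zeta,\zeta'\rangle_P|\leq\sqrt{s_ws_2}$. Therefore
\[
\bbE\big[\one_{\Omega\cap\Omega'}|\Delta|\big]\lesssim r_n+W^2/\sqrt n .
\]
Put $\sigma=1/2-2h/d>0$. Since $\log144<5$, we have $144^L\leq n^{\sigma/2}$. Thus $W^2/\sqrt n\leq n^{-2h/d-\sigma/2}(\log n)^4\lesssim r_n$, and \eqref{eq:main-term} yields the result.
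\end{proof}

\section{Proof of Proposition~\ref{pp:lower}}

In this section, constants may also depend on $G$.

\medskip\noindent\emph{Reduction to a binary model.}
Let $\Gamma=\min(G,1-G)$. Then $G+\Gamma$ and $G-\Gamma$ are distribution functions, and $0<\|\Gamma\|<\infty$. Given $X$, draw a sign $s\in\{-1,1\}$ with mean $f(X)$, and then draw $Y$ from $G+s\Gamma$. In this model,
\[
F^\ast_x=G+f(x)\Gamma,\qquad\cE_P(G)=\|\Gamma\|^2\theta,\qquad\theta=\int f^2\,\rmd P_X .
\]

Divide $[0,1]^d$ into $K=k^d$ equal cubes with centers $x_1,\dots,x_K$. Fix a smooth function $\phi$ with values in $[0,1]$, compactly supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. Given $\lambda_j>0$ and $|u_j|\leq a$, set $f(x)=\sum_ju_j\phi(k(x-x_j))$. Let $P_X$ spread a mass proportional to $\lambda_j$ uniformly on $x_j+k^{-1}[-1/4,1/4]^d$. Then
\[
\theta=\frac{\sum_j\lambda_ju_j^2}{\sum_j\lambda_j}.
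\]
The H\"older norm of $f$ is $\lesssim ak^h$, and $F^\ast_x(1-F^\ast_x)\leq(1+a)^2G(1-G)$. All these distributions therefore belong to $\cD(G,t)$ if we take
\begin{equation}\label{eq:amplitude}
a^2=c_0\min\{t,K^{-2h/d}\}
\end{equation}
with a small enough constant $c_0\leq1/4$. An observation can be simulated from its cube index and its sign without knowing the parameters. It suffices to consider estimators, possibly randomized, that are based on these.

In Steps 1 and 2, we use the experiment in which cube $j$ receives an independent Poisson number of signs with mean $\lambda_j$. Given the total number $N$, the observations in random order are independent draws from the model above. Suppose that we have two priors on $(\lambda_j,u_j)_j$ such that:
\begin{itemize}
\item with probability tending to one, $N\geq n$ under both priors, $\theta\geq3a^2/4$ under the first and $\theta\leq a^2/4$ under the second;
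\item the total variation distance between the two marginal laws of the data is at most $1/2$.
\end{itemize}
Take an estimator of $\theta$ with worst-case mean absolute error $\epsilon_n$. Apply it to the first $n$ observations when $N\geq n$, and compare it with $a^2/2$. By Markov's inequality, the two error probabilities of this test sum to at most $8\epsilon_n/a^2+o(1)$. They must sum to at least $1/2$. Hence $\cR_n(G,t)\gtrsim a^2$ for large $n$. The $o(1)$ terms below do not depend on $t$.

\medskip\noindent\emph{Step 1: the bound $\min\{t,(n\log n)^{-2h/d}\}$.}
Let $L=\lceil\log n\rceil$ and
\[
z_i=\sin^2\Big(\frac{i\pi}{2L}\Big)+\frac1{16L^2},\qquad0\leq i\leq L .
\]
Put $w_0=w_L=1/2$ and $w_i=1$ otherwise. For $0\leq\nu<L$, we have the discrete orthogonality relation $\sum_iw_i(-1)^i\cos(\nu i\pi/L)=0$. Since $z_i$ is an affine function of $\cos(i\pi/L)$, it follows that $\sum_iw_i(-1)^iz_i^\nu=0$ for the same $\nu$.

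Draw an index $I$ with $\bbP(I=i)$ proportional to $w_i/z_i^2$, and set
\[
\lambda=Lz_I/100,\qquad\varsigma=(-1)^I .
\]
Then $\lambda_{\min}:=1/(1600L)\leq\lambda\leq L/50$ and
\begin{equation}\label{eq:moments}
\bbE[\varsigma\lambda^\nu]=0,\qquad2\leq\nu\leq L+1 .
\end{equation}
We have $w_0/z_0=8L^2$. Also $z_i\geq i^2/L^2$, so $\sum_{i\geq1}w_i/z_i\leq2L^2$. With $\sum_iw_i=L$, we obtain
\begin{equation}\label{eq:first}
\frac{\bbE[\varsigma\lambda]}{\bbE[\lambda]}\geq\frac{8-2}{8+2}=\frac35,\qquad
\bbE[\lambda^2]\leq2L\lambda_{\min}^2\leq2L\,\bbE[\lambda]^2 .
\end{equation}

Let $K$ be the smallest $d$-th power with $K\lambda_{\min}\geq2n$, so that $K\asymp n\log n$. Draw independent copies $(\lambda_j,\varsigma_j)$, $j\leq K$. Under the first prior, call cube $j$ active if $\varsigma_j=1$. Under the second, call it active if $\varsigma_j=-1$. Set $u_j=\pm a$ with an independent fair sign on active cubes, and $u_j=0$ on the others.

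By \eqref{eq:first}, the sums $\sum_j\lambda_j$ and $\sum_j\varsigma_j\lambda_j$, divided by $K\bbE[\lambda]$, have variances at most $2L/K\to0$. Thus $N\geq n$ with probability tending to one, and
\[
\frac\theta{a^2}=\frac12\Big(1\pm\frac{\bbE[\varsigma\lambda]}{\bbE[\lambda]}\Big)+o_\bbP(1),
\]
with the plus sign under the first prior and the minus sign under the second. The leading term is at least $4/5$ in the first case and at most $1/5$ in the second, as required.

It remains to compare the laws of the data. Given that a cube receives $\nu$ signs, let $\mu_\nu^1$ be their joint law if it is active and $\mu_\nu^0$ their joint law if it is not. These laws do not depend on $\lambda$, and they coincide for $\nu\leq1$. On the event of $\nu$ signs, the difference between the two marginal laws for one cube is
\[
\bbE\Big[\varsigma e^{-\lambda}\frac{\lambda^\nu}{\nu!}\Big]\,(\mu^1_\nu-\mu^0_\nu).
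\]
We expand $e^{-\lambda}$ and use \eqref{eq:moments}. The total variation distance for one cube is at most
\[
\sum_{\nu\geq2}\sum_{i\geq0}\frac{|\bbE[\varsigma\lambda^{\nu+i}]|}{\nu!\,i!}
\leq\sum_{p\geq L+2}\frac{(L/25)^p}{p!}\leq\sum_{p\geq L+2}\Big(\frac e{25}\Big)^p\leq e^{-2L}\leq n^{-2}.
\]
The cubes are independent, so the distance for the whole experiment is at most $K/n^2\to0$. By \eqref{eq:amplitude}, $\cR_n(G,t)\gtrsim\min\{t,(n\log n)^{-2h/d}\}$.

\medskip\noindent\emph{Step 2: the bound $\min\{t,n^{-4h/(4h+d)}\}$.}
This is the classical testing argument \citep{Ingster_2003}. Take $k=\lceil n^{2/(4h+d)}\rceil$ and $\lambda_j=\lambda=2n/K$. Under the first prior, the $u_j=\pm a$ have independent fair signs, so $\theta=a^2$. Under the second, $u_j=0$ and $\theta=0$.

For one cube, the likelihood ratios of $u$ and $u'$ with respect to $0$ have inner product $\exp(\lambda uu')$. The $\chi^2$ divergence between the marginal laws is therefore
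\[
\cosh(\lambda a^2)^K-1\leq\exp(2n^2a^4/K)-1\leq\exp(2c_0^2)-1<1 .
\]
The total variation distance is then at most $1/2$, which proves the bound.

\medskip\noindent\emph{Step 3: the bound $\sqrt{t/n}$ for $t\geq1/n$.}
Take $k=2$, so that $a^2\asymp t$. Let $P_X$ give mass $1/2$ to each of two cubes, with $u_1=-u_2=u$. Compare $u=a/2$ with $u'=a/2+a/(2\sqrt{nt})\leq a$. The Kullback--Leibler divergence between the two samples of size $n$ is at most $n(u'-u)^2/(1-u^2)\leq c_0$. The two values of $\theta$ differ by at least $a^2/(2\sqrt{nt})\gtrsim\sqrt{t/n}$. Pinsker's inequality and the same testing argument give the bound.

\medskip
Steps 1 and 2 give $\cR_n(G,t)\gtrsim\min\{t,r_n\}$, which proves the proposition for $t\leq r_n$. For $t>r_n$, we have $t\geq1/n$ and Step 3 supplies the remaining term. \qed

\begin{remark}\label{rk:noiseless}
The same model justifies the comparison with noiseless learning made after Theorem~\ref{th:main}. Take $t=1$, equal masses, independent fair signs $u_j=\pm a$, and the smallest $K=k^d\geq2n$. A new point falls in a cube without observations with probability $(1-1/K)^n\geq1/2$. The sign of that cube is independent of all the $F^\ast_{X_i}$. Any forecast built from them thus has average excess risk at least $\|\Gamma\|^2a^2/2\gtrsim n^{-2h/d}$.
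\end{remark}

\section{Proof of Corollary~\ref{cor:other}}

Note first that $n^{-1/2}+r_n\asymp n^{-1/2}+(n\log n)^{-2h/d}$.

\medskip\noindent\emph{Upper bounds.}
By \eqref{eq:Delta} and the bounds on $\Delta$ proved above, $[\hat R_n]_0^n$ estimates $\bbE\|\varepsilon_1\|^2$ with mean absolute error $\lesssim r_n+(\bbE\|\varepsilon_1\|^4/n)^{1/2}$.

In case $a)$, let $Y'$ be a conditionally independent copy of $Y_1$ given $X_1$. Jensen's inequality gives $\|\varepsilon_1\|^2\leq\bbE[|Y_1-Y'|\mid X_1,Y_1]$, so $\bbE\|\varepsilon_1\|^4\leq2\Var(Y)$. In case $b)$, use Remark~\ref{rk:hilbert} with $H=\bbR$ and $Z_i=Y_i$.

In case $c)$, let $\mu$ be the empirical distribution of the responses in a sixth part of the sample. Replacing $P_Y$ by $\mu$ in the definition of $\xi(P)$ causes a mean absolute error $\lesssim n^{-1/2}$, since the integrand is bounded. Given $\mu$, apply Remark~\ref{rk:hilbert} with $H=L^2(\mu)$. Condition $iii)$ holds in this space with the same constant, and $\|\varepsilon_1\|\leq1$.

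\medskip\noindent\emph{Lower bounds.}
We use the models in the proof of Proposition~\ref{pp:lower} with $t=1$. In case $a)$, let $G$ be uniform on $\{0,y_0\}$, with $y_0>0$ small enough for the constraints on dispersion and variance. Both outcomes have score $y_0/4$, so $R_P(F^\ast)=y_0/4-\cE_P(G)$. In case $b)$, let $Y$ be the sign $s$, so that $\bbE[\Var(Y|X)]=1-\theta$.

In case $c)$, let $G$ be uniform on $[0,1]$ and $\bar f=\int f\,\rmd P_X$. Then $P_Y$ has density $1+\bar f$ on $[0,1/2]$ and $1-\bar f$ on $[1/2,1]$, so $\int\Gamma^2\,\rmd P_Y=1/12$. Hence
\[
\xi(P)=6\int\Var\big(F^\ast_X(z)\big)P_Y(\rmd z)=\frac{\theta-\bar f^2}2 .
\]
In Step 3, $\bar f=0$. In Step 1, the fair signs give
\[
\bbE\big[\bar f^2\mid(\lambda_j)_j\big]\leq a^2\frac{\sum_j\lambda_j^2}{(\sum_j\lambda_j)^2}\leq a^2\frac{L/50}{2n},
\]
so $\bar f^2=o_\bbP(a^2)$. Both steps therefore apply to $2\xi(P)$ in place of $\theta$. \qed

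\end{document}
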